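# Approximation Algorithms for Team Orienteering With a Fixed Number of Vehicles: Matching the Single-Vehicle Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this article we study the team orienteering problem, in which $K$ vehicles with cost budgets collect profits from the nodes of a network, and each node pays its profit once. Existing guarantees for general metrics lose a constant factor relative to the single-vehicle problem, because the paths of different vehicles overlap. We show that this loss can be removed for every fixed $K$: any $\alpha$-approximation algorithm for single-vehicle orienteering yields a $(1-\epsilon)\alpha$-approximation algorithm for the team. No budget is exceeded. The vehicles may have different starting nodes, ending nodes and budgets, provided that they share the same symmetric metric travel costs and the same service costs. In particular, we obtain the ratio $1/2-\epsilon$, whereas the greedy guarantee is $7/16$ for two vehicles and decreases toward $0.393$. We also prove the converse reduction, so the two problems have the same approximation threshold for every fixed $K$. The running time is polynomial for fixed $K$ and $\epsilon$, with a very large exponent.**

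***Index Terms*— Multiple vehicle scheduling, team orienteering, heterogeneous vehicles, approximation algorithms, dynamic programming.**

## I. INTRODUCTION

In this article we consider the *team orienteering problem (TOP)* [6], which models the dispatch of a fleet that cannot serve every request. Two applications studied by Xu *et al.* [18] illustrate it. In the first, mobile chargers with limited energy recharge the most urgent sensors of a network. In the second, UAVs with limited flight time inspect sites in a disaster zone. The fleets are small in both, with at most eight vehicles in the experiments of [18]. In practice, the vehicles may also start from different stations with different amounts of energy.

With one vehicle, the problem is the *orienteering problem*, which has a $\frac{1}{2+\epsilon}$-approximation algorithm [7]. With $K$ identical vehicles, Xu *et al.* [18] apply an $\alpha$-approximation algorithm for orienteering $K$ times, and their analysis gives the ratio
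$$1-(1-\alpha/K)^K\ \ge\ 1-e^{-\alpha}.$$
The left side is smaller than $\alpha$ for every $K\ge2$. They also give a tour-splitting algorithm whose ratio approaches the single-vehicle ratio, but only when the budget is much larger than the distances from the depot. Finally, they point out that their greedy analysis fails for heterogeneous vehicles, contrary to a claim in the conference version [19].

These results leave a basic question: *is a team harder to route than one vehicle?* There are two obstacles to removing the loss. First, the vehicles compete for the same nodes, so their paths must be chosen jointly. Second, the budgets are strict. A path that is almost a shortest path has no room for even a small relative error, and different vehicles may have very different amounts of room.

The novelty of this article is a reduction that overcomes both obstacles when the number of vehicles is fixed. We show that a near-optimal solution can be cut into pieces in a way that a dynamic program can find. Each piece is either solved exactly or lies in the large-budget regime, where one tour can be shared among the vehicles. In the latter case, a single vehicle that has room to spare pays all the overhead.

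Our contributions are as follows.

1. For every fixed $K$ and $\epsilon$, we turn any $\alpha$-approximation algorithm for orienteering into a $(1-\epsilon)\alpha$-approximation algorithm for the TOP, with arbitrary endpoints and budgets (Theorem 1). This gives the ratio $1/2-\epsilon$ in general metrics (Corollary 1).
2. We show that the reduction is best possible: for every fixed $K$, the two problems have the same approximation threshold (Corollary 2).
3. We obtain an approximation scheme for a fixed number of vehicles in Euclidean space of fixed dimension, with unit profits and no service costs (Corollary 3). We also extend Theorem 1 to arbitrarily large fleets in which all but a fixed number of vehicles have large budgets (Corollary 4).

Throughout, each node pays once, so the repeated-visit profits also considered in [18] are not covered. The exponent of the running time is far too large for practical use, and we report no experiments.

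Section II reviews related work, and Section III defines the problem. Section IV presents the algorithm and its analysis. Section V treats two special cases, and Section VI concludes the article.

## II. RELATED WORK

For orienteering in general metrics, Blum *et al.* [4] gave the first constant ratio. They introduced the *excess* of a path, which is its length minus the distance between its ends. Bansal *et al.* [2] improved the ratio to $1/3$, and Chekuri *et al.* [7] to $\frac1{2+\epsilon}$. Chen and Har-Peled [9] gave an approximation scheme in Euclidean space of fixed dimension, and Gottlieb *et al.* [12] gave a faster one. Our first step, which gains slack by skipping one section of each optimal path, is taken from this line of work.

For several vehicles, the general guarantees that we know of come from maximum coverage arguments. Greedy selection gives $1-e^{-\alpha}$ for identical vehicles [4], [18], and $\alpha/(1+\alpha)$ for different vehicles [8]. The continuous greedy method for separable assignment [5] gives $1-e^{-\alpha}-\epsilon$ for different vehicles. Variants with capacities [10] and with vehicle-dependent rewards [20] have also been studied. For fixed $K$, Monroe and Mount [15] gave an approximation scheme for the related Euclidean problem of covering all nodes while minimizing the longest tour.

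The closest work in technique is the reduction from path TSP to TSP by Traub *et al.* [17]. It repeatedly guesses the optimal edges in cuts that few of them cross, and it stops when the endpoint constraints are cheap to satisfy. Our Lemma 4 adapts this idea. Li [13] gave a reduction of this kind for prize-collecting problems. Those reductions minimize one total cost and tolerate a small relative error in it. We must instead respect a separate strict budget for each vehicle.

To do so, we give each node a vector of distances as its coordinates. Bentert *et al.* [3] used such coordinates to improve Lochet's algorithm [14] for disjoint shortest paths. We divide the coordinate space into boxes, in the spirit of geometric dynamic programming [1], and charge crowded boxes to the excess of the paths. Finally, the sharing of one tour among several vehicles goes back to Frederickson *et al.* [11] and is also used in [18].

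## III. PRELIMINARIES

### A. System Model

Let $V$ be a set of $n$ nodes, including the depots. The travel costs $c(v,v')$ are symmetric and satisfy the triangle inequality. Each node $v$ has a service cost $h(v)\ge0$ and a profit $u(v)\ge0$, and depots have no service cost. We write $u(X)=\sum_{v\in X}u(v)$.

Vehicle $k$, where $1\le k\le K$, has a starting depot $s_k$, an ending depot $t_k$ and a budget $B_k\ge c(s_k,t_k)$. The two depots may coincide. The cost of a path is the sum of its travel and service costs.

Following [18, Lemma 2], define
$$d(v,v')=c(v,v')+\frac{h(v)+h(v')}{2}\qquad(v\ne v').$$
Then $d$ satisfies the triangle inequality, and the cost of a path between depots equals its length under $d$. We merge nodes at distance zero and add their profits, so $d$ is a metric. All lengths below refer to $d$. Any walk can be shortcut to a path on the same nodes without increasing its length.

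The *excess* of a walk $P$ from $a$ to $b$ is $\mathrm{ex}(P)=d(P)-d(a,b)$. A *ball* is a set $D(z,r)=\{v\in V:d(z,v)\le r\}$ with $z\in V$. There are at most $n^2+1$ distinct balls.

### B. Problem Definition

The TOP asks for a path from $s_k$ to $t_k$ of length at most $B_k$ for each vehicle $k$, such that the profit of the union of the paths is maximum. We denote the maximum by $OPT$. The orienteering problem is the case $K=1$.

### C. Approximation Ratio

An algorithm has ratio $\alpha$, where $0<\alpha\le1$, if it always delivers a feasible solution of profit at least $\alpha\cdot OPT$.

We need only a weak form of single-vehicle algorithm. An *$\alpha$-oracle* receives a set $U\subseteq V$, a node $z\in U$ and a number $Y\ge0$. It returns a path in $U$ of length at most $Y$. The profit of this path is at least $\alpha$ times that of every closed tour in $U$ through $z$ of length at most $Y$. An $\alpha$-approximation algorithm for orienteering is an $\alpha$-oracle, even if it handles only closed tours.

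## IV. APPROXIMATION ALGORITHM FOR A FIXED NUMBER OF VEHICLES

The algorithm guesses a few nodes on each path and then runs a dynamic program over node sets that are described by a few balls. It solves each subproblem by direct edges, by one oracle call, or by combining two subproblems on disjoint node sets. Disjointness ensures that no profit is counted twice.

### A. Algorithm

Let $0<\epsilon<1$ and set
$$g=\lceil1/\epsilon\rceil,\qquad q=Kg,\qquad\delta=\frac1{8qg}.$$
Let $N^*=N^*(q,\delta)$ be the constant given by Lemma 5 below.

*1) Skeletons.* A *skeleton* for vehicle $k$ is a sequence $s_k=z_0,z_1,\dots,z_g=t_k$ whose *slack*
$$S_k=B_k-\sum_{m=1}^g d(z_{m-1},z_m)$$
is nonnegative. Nodes may repeat. Each consecutive pair of the sequence is a *leg*.

Fix a skeleton for every vehicle, and number the legs $1,\dots,q$. Leg $i$ runs from $a_i$ to $b_i$, and we define $x_i(v)=d(a_i,v)$. If leg $i$ belongs to vehicle $k$, let
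$$\omega_i=\frac{S_k}{8g^2n},\qquad\Omega_i=\{0,\omega_i,2\omega_i,\dots,S_k\}.$$
To *round* a number for leg $i$ is to replace it by the smallest element of $\Omega_i$ that is at least as large. If there is no such element, the candidate solution under consideration is discarded.

*2) Subproblems.* A *subproblem* $(U,A)$ consists of:

- a nonempty set $U\subseteq V$ that is a Boolean combination of at most $N^*$ balls;
- for each leg $i$, a multiset $A_i$ of ordered pairs of nodes of $U$, with at most $N^*$ pairs in total.

A node that occurs in a pair is a *terminal*. Let
$$\pi_i(A)=\sum_{(a,b)\in A_i}\big(x_i(b)-x_i(a)\big).$$

A *filling* of $(U,A)$ consists of multigraphs $F_1,\dots,F_q$ on $U$ with two properties.

- (F1) Adding one edge to $F_i$ for each pair of $A_i$ makes all degrees even.
- (F2) The two nodes of each pair of $A_i$ are connected in $F_i$, and every edge of $F_i$ is connected in $F_i$ to a node of some pair of $A_i$.

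The profit of a filling is the profit of the nodes that are terminals or ends of its edges. Every filling that we construct has a *label* $y\in\Omega_1\times\dots\times\Omega_q$ satisfying
$$d(F_i)\le\pi_i(A)+y_i\qquad\text{for all } i.\tag{1}$$
For each subproblem and label, the algorithm stores the most profitable filling that it finds. It constructs fillings in three ways.

*3) Direct filling.* Join the two nodes of each pair by an edge, unless they coincide. The label is obtained by rounding $d(F_i)-\pi_i(A)$.

*4) Oracle fillings.* Let $I$ be the set of legs with $A_i\ne\emptyset$, and suppose that $I\neq\emptyset$. Let $T$ be a minimum spanning tree on the terminals, let $z$ be a terminal, and put
$$\kappa=d(T)+\operatorname{diam}(U).\tag{2}$$
Try every choice of a *leader* $j\in I$ and of nonnegative estimates $L_i\in\pi_i(A)+\Omega_i$ for $i\in I$. For each choice, call the oracle on $U$, $z$ and
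$$Y=2\kappa+\sum_{i\in I}L_i,$$
and let $C$ be the returned path.

A leg $i\in I\setminus\{j\}$ with $L_i\le2\kappa$ uses direct edges. Every other leg $i\in I\setminus\{j\}$ receives a *share* $L_i-2\kappa$. The leader's share is the rest of $Y$. Lay the shares out as consecutive intervals of $[0,Y]$, and assign each node of $C$ to a leg whose interval contains the position of the node along $C$.

For a leg $i$ with a share, $F_i$ has two parts. The first is a closed walk from $z$ through the nodes assigned to $i$, in their order on $C$. The second is $T$, with each edge taken once or twice so that (F1) holds. This is possible because every even set of nodes of a tree is the set of odd-degree nodes of some subgraph of the tree. The label is again obtained by rounding $d(F_i)-\pi_i(A)$.

*5) Merged fillings.* Consider subproblems $(U',A')$ and $(U'',A'')$ such that $U$ is the disjoint union of $U'$ and $U''$. Suppose that, for each $i$, the pairs of $A'_i$ and $A''_i$ can be arranged into nonempty sequences, one for each pair $(a,b)\in A_i$, such that the sequence for $(a,b)$ starts at $a$ and ends at $b$.

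Join the second node of each pair to the first node of the next pair in its sequence, and call these edges *links*. The links and any two stored fillings, with labels $y'$ and $y''$, together form a filling of $(U,A)$. Its label is obtained by rounding
$$y'_i+y''_i+\sum_{\text{links }(v,v')\text{ of leg }i}\big(d(v,v')-x_i(v')+x_i(v)\big).\tag{3}$$

The *root subproblem* has $U=V$ and $A_i=\{(a_i,b_i)\}$. A filling of it is *acceptable* if, for each vehicle $k$, the label entries of its legs sum to at most $S_k$.

**Algorithm 1** Approximation Algorithm for the TOP

**Require:** A TOP instance, an $\alpha$-oracle, and $\epsilon$.

**Ensure:** A feasible path for each vehicle.

1. **For** each choice of skeletons **do**
   - Process the subproblems in increasing order of $|U|$. For each one, construct its direct filling and all its oracle and merged fillings, and keep the best filling for each label.
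   - Record the acceptable fillings of the root subproblem.
2. Take the most profitable recorded filling, and traverse each $F_i$ by an Euler trail from $a_i$ to $b_i$.
3. **Return** the concatenated trails of each vehicle, with repeated nodes shortcut.

### B. Algorithm Analysis

We first check feasibility and running time. We then construct a near-optimal reference solution and show that it has a decomposition that the algorithm can follow. We finally bound the approximation ratio.

*Lemma 1:* Every acceptable filling yields a feasible solution with at least the same profit. Algorithm 1 uses $n^{f(K,\epsilon)}$ oracle calls and other operations, for some function $f$.

*Proof:* Direct and oracle fillings satisfy (F1), (F2) and (1) by construction.

In a merge, each sequence of pairs, its links, and the pair of $A_i$ that it replaces form a closed walk. Hence (F1) is preserved. The links connect the pairs of each sequence, so (F2) is preserved. Moreover,
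$$\pi_i(A)=\pi_i(A')+\pi_i(A'')+\sum_{\text{links }(v,v')}\big(x_i(v')-x_i(v)\big),$$
so (3) preserves (1).

At the root, (F1) and (F2) imply that $F_i$ has an Euler trail from $a_i$ to $b_i$. By (1), its length is at most $d(a_i,b_i)+y_i$. An acceptable filling therefore respects every budget.

The numbers of skeletons, subproblems, labels and estimates are polynomial in $n$ for fixed $K$ and $\epsilon$. The number of arrangements in a merge is bounded by a constant. Each filling is assembled from at most $n$ direct or oracle fillings, so it has polynomial size. □

*Lemma 2:* There are skeletons and walks $P_1,\dots,P_q$, with $P_i$ running from $a_i$ to $b_i$, whose nodes have total profit at least $(1-1/g)OPT$, such that
$$\sum_{i\text{ a leg of }k}\mathrm{ex}(P_i)\le(1-1/g)S_k\qquad\text{for every vehicle }k.\tag{4}$$

*Proof:* Assign each node of an optimal solution to one of its visits, and let $p_k$ be the profit assigned to vehicle $k$. For $0<m<g$, let $z_m$ be the first node on its path at which the accumulated profit reaches $mp_k/g$.

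These nodes divide the path into $g$ sections. The interior of each section has assigned profit at most $p_k/g$, and the excesses of the sections sum to at most $S_k$. Replace a section of largest excess by a direct edge. This loses profit at most $p_k/g$ and removes at least a $1/g$ fraction of the total excess. □

We fix these *reference walks* for the rest of the analysis, and assume that consecutive nodes on them are distinct. The word *edge* now means an occurrence of an edge on a reference walk. For $U\subseteq V$, we use the following terms.

- An edge is *inner* if both its ends lie in $U$. Let $\ell_i(U)$ be the total length of the inner edges of $P_i$, and let $\Lambda(U)=\sum_i\ell_i(U)$.
- A *strand* is a maximal subwalk of some $P_i$ inside $U$, possibly a single node. Leg $i$ *meets* $U$ if $P_i$ has a strand in $U$.
- The *reference subproblem* of $U$ has one pair for each strand, consisting of its first and last nodes. If $U$ has a strand, $\kappa(U)$ denotes the quantity (2) for this subproblem.
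- $U$ has *complexity at most $N$* if it is a Boolean combination of at most $N$ balls and has at most $N$ strands.

If $U'\subseteq U$ and $m$ inner edges of $U$ have exactly one end in $U'$, then $U'$ has at most $m$ more strands than $U$.

A *decomposition* of $U$ is a binary tree of nonempty sets with root $U$, in which each non-leaf set is the disjoint union of its two children. Its complexity is the largest complexity of its sets. In the constructions below, we omit any split that has an empty side.

The *surplus* of an edge of $P_i$ is its length minus the amount by which it raises the running maximum of $x_i$ along $P_i$. It is nonnegative by the triangle inequality. Let $R_i(U)$ be the total surplus of the inner edges of $P_i$. Then
$$R_i(V)=d(P_i)-\max_{v\in P_i}x_i(v)\le\mathrm{ex}(P_i).\tag{5}$$

The next lemma cuts a set until the length remaining in each part is bounded in terms of the surplus of one leg.

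*Lemma 3:* Let $U$ have complexity at most $N$. There are a decomposition of $U$ of complexity at most $N+12q^2$, and numbers $\hat R_i(X)\ge R_i(X)$ for its leaves $X$, such that:

(a) $\sum_X\hat R_i(X)\le R_i(U)$ for every leg $i$;

(b) for each leaf $X$ with $\Lambda(X)>0$, some leg $j$ that meets $U$ has $\hat R_j(X)\ge\Lambda(X)/(2q)$.

*Proof:* Map each node $v$ to the point $(x_1(v),\dots,x_q(v))\in\mathbb R^q$, and map each edge to the segment between the images of its ends. Let $\gamma_i(\tau)$ be the resulting curve of $P_i$, where an edge of length $l$ is traversed at constant speed in time $l$. Every coordinate of $\gamma_i$ is 1-Lipschitz.

Let $m_i(\tau)$ be the running maximum of the $i$th coordinate of $\gamma_i$. The measure $d\tau-dm_i$ is nonnegative, and its mass on each edge is the surplus of that edge.

For a closed axis-parallel box $Q$, consider the times at which $\gamma_i$ is in $Q$ and on an inner edge of $U$. Let $\lambda_i(Q)$ be the measure of this set of times under $d\tau$, and let $\hat R_i(Q)$ be its measure under $d\tau-dm_i$. Put $\lambda(Q)=\sum_i\lambda_i(Q)$, and let $W(Q)$ be the longest side length of $Q$.

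Whenever $m_i$ increases, it equals the $i$th coordinate of $\gamma_i$. As $m_i$ is monotone, its total increase while $\gamma_i$ is in $Q$ is at most $W(Q)$. Hence
$$\hat R_i(Q)\ge\lambda_i(Q)-W(Q).\tag{6}$$

Write $U_Q$ for the set of nodes of $U$ whose images lie in $Q$. Start with a box that contains all images in its interior. We cut a box $Q$ whenever $\Lambda(U_Q)>0$ and $\lambda(Q)\le2qW(Q)$.

To choose the cut, consider the hyperplanes perpendicular to a longest side of $Q$. For each one, count the inner edges of $U$ whose segments meet it inside $Q$. By the Lipschitz property, the integral of this count along the side is at most $\lambda(Q)\le 2qW(Q)$. So some hyperplane in the middle third of the side has count at most $6q$ and contains no image of a node. We cut $Q$ along it.

The process terminates. Indeed, $W(Q)$ tends to zero along any infinite sequence of cuts, whereas $\Lambda(U_Q)>0$ implies that $\lambda(Q)$ is at least the smallest distance between two nodes. The sets $U_Q$ form our decomposition.

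Each $U_Q$ is the intersection of $U$ with at most $2q$ balls or complements of balls. An inner edge of $U$ with exactly one end in $U_Q$ has a segment that meets a face of $Q$. No segment meets the boundary of the initial box, so this face is contained in an earlier cut. There are $2q$ faces, and each is met by at most $6q$ segments. Thus $U_Q$ has complexity at most $N+12q^2$.

For a leaf $X=U_Q$, where $Q$ is a final box, set $\hat R_i(X)=\hat R_i(Q)$. The segments of the inner edges of $X$ lie entirely in $Q$, so $\hat R_i(X)\ge R_i(X)$ and $\lambda(Q)\ge\Lambda(X)$. The curves spend zero time on the cuts, which proves (a).

If $\Lambda(X)>0$, then $\lambda(Q)>2qW(Q)$. Choose $j$ with $\lambda_j(Q)\ge\lambda(Q)/q$. This leg meets $U$, and (6) gives $\hat R_j(X)\ge\lambda(Q)/(2q)$. This proves (b). □

The leaves of Lemma 3 may still have large diameter. The next lemma divides them into sets on which tour splitting is cheap.

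*Lemma 4:* For every $N\ge1$ and $0<\theta<1$, there is a number $N'$ with the following property. Every set $U$ of complexity at most $N$ has a decomposition of complexity at most $N'$ whose leaves satisfy
$$\sum_{X:\ \Lambda(X)>0}\kappa(X)\le\theta\,\Lambda(U).$$

*Proof:* Let $\eta=\theta/52$. We describe two operations on a set $U$ of complexity at most $N$ with $\Lambda=\Lambda(U)>0$. Put $r=\eta^2\Lambda/N$. Let $Z$ be a maximal set of nodes on the strands of $U$ whose pairwise distances exceed $r$. A strand of length $l$ contains at most $1+l/r$ nodes of $Z$, so
$$|Z|\le N+\Lambda/r\le2N/\eta^2.\tag{7}$$

*Grouping.* Join two nodes of $Z$ if their distance is at most $3r/\eta$. For each component $Z'$ of this graph, form the group
$$X=U\cap\bigcup_{z\in Z'}D(z,r).$$
The groups contain every node on a strand, and nodes in different groups are more than $r/\eta$ apart. Thus at most $\eta\Lambda/r=N/\eta$ edges join different groups, and the groups have at most $2N/\eta$ strands in total. Splitting off the groups one at a time gives a decomposition whose complexity is bounded in terms of $N$ and $\eta$.

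A spanning tree of $Z'$ has length at most $3r(|Z'|-1)/\eta$, so $\operatorname{diam}(X)\le3r|Z'|/\eta$. If $X$ has $\sigma$ strands, its terminals can be attached to this tree at total cost at most $2r\sigma$. Doubling and shortcutting bounds the minimum spanning tree on the terminals, and we obtain $\kappa(X)\le9r|Z'|/\eta+4r\sigma$. Summing over the groups gives
$$\sum_X\kappa(X)\le\big(9|Z|/N+8\big)\eta\Lambda.\tag{8}$$
This is at most $26\eta\Lambda$ if $|Z|\le2N$. By (7), it is at most $26\Lambda/\eta$ in all cases.

*Peeling.* Suppose that $|Z|>2N$. The balls $D(z,r/2)$, $z\in Z$, are disjoint. For $z\in Z$ and $0\le\rho\le r/2$, call $D(z,\rho)$ *light* if at most $4\Lambda/r=4N/\eta^2$ inner edges of $U$ have exactly one end in it.

For a fixed center, the radii at which a given edge has exactly one end in the ball have measure at most the length of the edge. Hence the radii that are not light have measure at most $r/4$, and the light radii have measure at least $r/4$.

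Split off from $U$ the largest light ball around each center in turn. Within each such ball, split off the smaller light balls around the same center in decreasing order. Every resulting set is described by $U$ and at most $|Z|$ light balls. Its complexity is therefore bounded in terms of $N$ and $\eta$. An edge with exactly one end in a light ball is not inner in any leaf.

At most $N$ of the balls $D(z,r/2)$ contain an entire strand. So for more than $N$ centers $z$, a strand through $z$ leaves $D(z,r/2)$. For such a center, every light ball contains exactly one end of some inner edge of $U$, and these edges have total length at least $r/4$. Each edge is counted for at most two centers. The edges that are no longer inner thus have total length at least $Nr/8$, and the leaves satisfy
$$\sum_X\Lambda(X)\le(1-\eta^2/8)\Lambda.\tag{9}$$

*Iteration.* Choose $J$ with $(1-\eta^2/8)^J\le\eta^2$, and perform $J$ rounds starting from $U$. In each round, let $N$ denote the current complexity bound, and consider every unfinished leaf with positive $\Lambda$. If it has $|Z|\le2N$, group it and declare the resulting leaves finished. Otherwise, peel it. After round $J$, group all unfinished leaves with positive $\Lambda$.

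The sets grouped during the rounds are disjoint, so by (8) they contribute at most $26\eta\Lambda(U)$. By (9), the sets grouped at the end have total inner length at most $\eta^2\Lambda(U)$, so they also contribute at most $26\eta\Lambda(U)$. The total is at most $\theta\Lambda(U)$. The final complexity depends only on the initial $N$ and on $\theta$. □

We now combine the two decompositions.

*Lemma 5:* There is a computable number $N^*=N^*(q,\delta)$ such that $V$ has a decomposition of complexity at most $N^*$ with the following property. Each leaf $X$ with $\Lambda(X)>0$ can be assigned a leg $j(X)$ that meets $X$, so that
$$\sum_{X:\ j(X)=i}\kappa(X)\le\delta\cdot\mathrm{ex}(P_i)\qquad\text{for every leg }i.\tag{10}$$

*Proof:* We prove the following claim by induction on $m$. If $U$ has complexity at most $N$ and is met by at most $m$ legs, then $U$ has such a decomposition with $\delta R_i(U)$ on the right side of (10), and with complexity bounded in terms of $m$, $N$, $q$ and $\delta$.

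For $m=0$, take $U$ as the only leaf. For $m>0$, apply Lemma 3. Let $X$ be one of its leaves with $\Lambda(X)>0$, and let $j$ be the leg given by Lemma 3(b). Decompose $X$ by Lemma 4 with $\theta=\delta/(2q)$, and consider the resulting leaves $X'$ with $\Lambda(X')>0$.

If $j$ meets $X'$, keep $X'$ as a leaf and assign it to $j$. The total of $\kappa(X')$ over these leaves is at most
$$\frac{\delta}{2q}\Lambda(X)\le\delta\hat R_j(X).$$

If $j$ does not meet $X'$, then at most $m-1$ legs meet $X'$, and we decompose it by induction. None of the resulting leaves is assigned to $j$. Over all such $X'$, the total assigned to a leg $i\ne j$ is at most
$$\delta\sum_{X'}R_i(X')\le\delta R_i(X)\le\delta\hat R_i(X).$$

Thus the total assigned to any leg $i$ within $X$ is at most $\delta\hat R_i(X)$. Summing over $X$ and applying Lemma 3(a) proves the claim.

The set $V$ has complexity at most $q$. The lemma follows from the claim with $m=q$ and from (5). □

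*Theorem 1:* Given an $\alpha$-oracle, Algorithm 1 delivers a $(1-\epsilon)\alpha$-approximate solution to the TOP with $K$ vehicles, arbitrary depots and arbitrary budgets. If the oracle runs in polynomial time, then so does Algorithm 1 for every fixed $K$ and $\epilon$.

*Proof:* Take the skeletons and reference walks of Lemma 2 and the decomposition of Lemma 5. Let $V^*$ be the set of nodes on the reference walks. For a set $U$ of the decomposition, let $\nu(U)$ be the number of sets in its subtree, and define
$$\bar\ell_i(U)=\sum_{\text{inner edges }(v,v')\text{ of }P_i}\big(d(v,v')-x_i(v')+x_i(v)\big),$$
$$\beta_i(U)=\bar\ell_i(U)+4q\sum_{X\subseteq U:\ j(X)=i}\kappa(X)+2\omega_i\nu(U).$$
All terms are nonnegative. For the reference subproblem $(U,A)$, we have $\bar\ell_i(U)=\ell_i(U)-\pi_i(A)$. In particular, $\bar\ell_i(V)=\mathrm{ex}(P_i)$.

Since $\nu(V)<2n$ and $4q\delta=1/(2g)$, inequalities (4) and (10) give
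$$\sum_{i\text{ a leg of }k}\beta_i(V)\le\Big(1-\frac1g\Big)S_k+\frac{S_k}{2g}+g\cdot4n\cdot\frac{S_k}{8g^2n}=S_k.\tag{11}$$
Consequently, $\beta_i(U)\le S_k$ for every set $U$ of the decomposition and every leg $i$ of vehicle $k$. None of the roundings below therefore discards a filling.

We show, from the leaves upward, that the reference subproblem of each $U$ has a stored filling with
$$\text{profit}\ge\alpha\,u(U\cap V^*)\qquad\text{and}\qquad y_i\le\beta_i(U)\ \text{ for all }i.\tag{12}$$

*Case 1: $U$ is a leaf with $\Lambda(U)=0$.* Every strand is a single node. The direct filling has label zero and profit $u(U\cap V^*)$.

*Case 2: $U$ is a leaf with $\Lambda(U)>0$.* Consider the oracle filling with leader $j=j(U)$ in which $L_i-\pi_i(A)$ is the rounding of $\bar\ell_i(U)$. Then
$$\ell_i(U)\le L_i\le\ell_i(U)+\omega_i.$$

Take all strands of $U$ together with the tree $T$, using each tree edge once or twice to make all degrees even. The result is a connected Eulerian multigraph that contains $z$ and all of $U\cap V^*$. Its length is at most $\Lambda(U)+2d(T)\le Y$. The oracle's path therefore has profit at least $\alpha\,u(U\cap V^*)$, and the filling contains all its nodes.

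A leg that uses direct edges has length at most $\ell_i(U)$. A leg with a share has length at most its share plus $2\operatorname{diam}(U)+2d(T)=2\kappa$. Hence $d(F_i)\le L_i$ for every $i\in I\setminus\{j\}$. The leader's share is
$$L_j+2\kappa+\sum_{i\in I\setminus\{j\}}\min(L_i,2\kappa)\le L_j+2q\kappa,$$
so $d(F_j)\le L_j+4q\kappa$. Subtracting $\pi_i(A)$ and rounding gives $y_i\le\beta_i(U)$ for every leg.

*Case 3: $U$ has children $U'$ and $U''$.* Each strand of $U$ is a sequence of strands of the children, joined by edges between $U'$ and $U''$. The algorithm considers this arrangement, with these edges as links.

The sum over links in (3) equals $\bar\ell_i(U)-\bar\ell_i(U')-\bar\ell_i(U'')$. Merging the two fillings given by induction thus yields a label with $y_i\le\beta_i(U)$. The profits add because $U'$ and $U''$ are disjoint.

This proves (12). By (11), the resulting filling of the root subproblem is acceptable. Its profit is at least
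$$\alpha\,u(V^*)\ge\alpha(1-1/g)OPT\ge(1-\epsilon)\alpha\,OPT.$$
Lemma 1 completes the proof. □

*Corollary 1:* For every fixed $K$ and $\epsilon>0$, the TOP in general metrics has a polynomial-time $(1/2-\epsilon)$-approximation algorithm.

*Proof:* For every fixed $\epsilon'>0$, Chekuri *et al.* [7] give a polynomial-time $\frac1{2+\epsilon'}$-approximation algorithm for orienteering in undirected metrics with unit profits. Standard scaling extends it to arbitrary profits with an arbitrarily small further loss; see [16, Sec. 5.11]. Use this algorithm as the oracle in Theorem 1. □

The *approximation threshold* of a problem is the supremum of the ratios achievable in polynomial time.

*Corollary 2:* For every fixed $K$, the TOP has the same approximation threshold as the orienteering problem. This holds both for arbitrary depots and budgets, and for identical vehicles with a single depot.

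*Proof:* By Theorem 1, the threshold of the general TOP is at least that of closed-tour orienteering. Since closed-tour orienteering and the single-depot TOP are special cases of orienteering and of the general TOP, it remains to reduce closed-tour orienteering to the TOP with $K$ identical vehicles and one depot. The case $K=1$ of Theorem 1 then shows that the two versions of orienteering also have the same threshold.

Take an instance with root $z$, budget $Y$ and optimal profit $p$. Make $K$ copies, and join a new depot to each copy of $z$ by an edge of length $H=Y+1$. Use the shortest-path metric, and give each vehicle the budget $Y+2H$.

A tour that visits two copies has length at least $4H>Y+2H$. So each feasible tour stays in one copy and yields a feasible tour of the original instance. The team optimum is $Kp$. In any $\alpha$-approximate team solution, the best tour has profit at least $\alpha p$. □

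## V. APPROXIMATION ALGORITHMS FOR TWO SPECIAL CASES

### A. Euclidean Networks

Algorithm 1 calls the oracle only on subsets of the input nodes. It therefore inherits the better single-vehicle ratios available in special metrics.

*Corollary 3:* Suppose that the nodes are distinct points in a Euclidean space of fixed dimension, all profits are $0$ or $1$, and there are no service costs. For every fixed $K$ and $\epsilon$, the TOP with arbitrary depots and budgets has a $(1-\epsilon)$-approximation algorithm that uses polynomially many real arithmetic operations.

*Proof:* Chen and Har-Peled [9] give a polynomial-time approximation scheme for finding a path from a given point, within a given length, that visits the most points. Run it on the profitable nodes of $U$, with each of them in turn as the start. This gives a $(1-\epsilon/2)$-oracle. Apply Theorem 1 with $\epsilon/2$. □

### B. Large Fleets With Few Short-Range Vehicles

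Let $\Delta=\operatorname{diam}(V)$. Call vehicle $k$ *long-range* if $B_k\ge3\Delta/\epsilon$. The next result combines Theorem 1 with the large-budget regime of [18].

*Corollary 4:* Fix $K_0$ and $\epsilon$. Suppose that $K$ is part of the input and all but at most $K_0$ vehicles are long-range. Then a polynomial-time $\alpha$-oracle yields a polynomial-time $(1-\epsilon)^2\alpha$-approximation algorithm for the TOP.

*Proof:* Replace the long-range vehicles, if there are any, by one vehicle that makes a closed tour from one of their starting depots. Give it the budget $Y=\sum_k(B_k+\Delta)$, summed over the long-range vehicles. Their optimal paths can be concatenated within this budget, so the optimum does not decrease. Apply Theorem 1 to the at most $K_0+1$ vehicles.

Place the nodes of the returned closed tour on a circle of circumference $Y$, at their positions along the tour. Since $\sum_k(B_k-2\Delta)\ge(1-\epsilon)Y$, some arc of length $\sum_k(B_k-2\Delta)$ contains at least a $1-\epsilon$ fraction of the profit that only this tour collects. It suffices to try the arcs that start at a node.

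Divide this arc into subarcs of lengths $B_k-2\Delta$. Vehicle $k$ serves its subarc and spends at most $2\Delta$ to connect it to its depots. □

## VI. CONCLUSION

In this article we showed that a fixed number of vehicles can be routed with the single-vehicle approximation ratio, up to an arbitrarily small loss, when each node pays once and the vehicles share one metric. The result holds with strict budgets and with different depots and budgets. It gives the ratio $1/2-\epsilon$, and any improvement for orienteering carries over to every fixed fleet size. Our results do not settle whether the same ratio is attainable when $K$ is part of the input, or when repeated visits earn further profit.
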